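\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{modelS}{Model S}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\wl}{\widehat\lambda}
\newcommand{\wu}{\widehat u}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\Pconv}{\overset{\P}{\longrightarrow}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
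\DeclareMathOperator{\dv}{div}

\title{Anderson localization of the principal components\\ of high-dimensional spatial extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal components of the angular measure are often drawn as maps and read as patterns of extreme weather. We study them in a model without any regional structure. Storms with a fixed, rapidly decaying random shape hit a periodic planar grid of $d$ sites at uniformly distributed places, and $k$ independent draws from the resulting angular measure are observed. The shapes of the Smith model and of Brown--Resnick fields with power variograms are included. The true principal components are plane waves. We prove that the leading empirical ones undergo a phase transition at $k\asymp d^2$. If $k/d^2\to\infty$, they are consistent. If $k/d^2$ has a finite positive limit, they converge to the eigenfunctions of the two-dimensional Anderson Hamiltonian with white noise potential, and the eigenvalues converge after a logarithmic renormalization. If $k=o(d^2)$, each of them concentrates on a random set of $o(d)$ sites. For $d\log d\ll k\ll d^2$ the first one collapses to a single, uniformly distributed point. For $k\asymp d$ they live on $d^{o(1)}$ sites, and among $o(d)$ candidate dimensions the AIC of Butsch and Fasen-Hartmann selects the largest and their BIC the smallest. If small departures from stationarity are allowed, no estimator of the first component is consistent when $k=O(d^2)$.
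\end{abstract}

\section{Introduction}

The extremal dependence of a regularly varying vector in $\R^d$ is described by its spectral vector $\Theta$, whose law on the unit sphere is the angular measure. Principal Component Analysis (PCA) for extremes estimates $\Sigma=\E[\Theta\Theta^\top]$ from the directions of the $k$ largest observations and computes its leading eigenvectors \cite{CT,DS}; see \cite{CSW} for a survey. Many applications are spatial. The coordinates are weather stations or grid cells, and the eigenvectors are interpreted as maps \cite{CSW,JCW}.

Butsch and Fasen-Hartmann \cite{BF} asked how many of these components are significant when $d$ grows in proportion to $k$. They gave conditions for the consistency of an AIC and a BIC in a spiked \emph{directional model}, where $\Theta$ is a normalized linear image of a vector with i.i.d.\ entries. There the noise follows the Mar\v cenko--Pastur law. They then analyzed precipitation at $d=500$ stations with $k\le382$, and mapped the stations which carry the five leading eigenvectors. They point out that the eigenvalues of these data do not level off, and they ask for a theory with more general spectra and with alternatives to the directional model. Later work on dimension reduction for extremes has treated sparse directions \cite{BF2} and latent factors \cite{BB}.

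The classical models of spatial extremes \cite{Smith,Schlather,KSH} are of a different kind. An extreme observation is caused by one storm, and on a large domain this storm covers a small part of the sites. In this paper, we determine what PCA returns for such data on a periodic planar grid, when the storms are equally likely to occur anywhere. The leading eigenvectors of $\Sigma$ are then slowly varying waves spread over the whole domain. Their empirical counterparts behave as follows.
\begin{center}
\begin{tabular}{lll}
\hline
number of extremes & leading empirical eigenvectors & \\ \hline
$k\gg d^2$ & consistent & Theorem \ref{th:crit}\\
$k\sim\kappa d^2$ & eigenfunctions of the Anderson Hamiltonian & Theorem \ref{th:crit}\\
$k\ll d^2$ & localized on $o(d)$ sites, not reproducible & Theorem \ref{th:loc}\\
$d\log d\ll k\ll d^2$ & the first is localized at one random point & Theorem \ref{th:point}\\
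$k\asymp d$ & localized on $d^{o(1)}$ sites & Theorem \ref{th:prop}\\ \hline
\end{tabular}
\end{center}
Thus the empirical matrix behaves like a random Schr\"odinger operator. Unless the number of extremes is at least of order $d^2$, PCA produces sharply concentrated patterns from a homogeneous climate. The effect comes from the storm structure and not from $\Sigma$: Gaussian data with covariance matrix $\Sigma$ never show it (Remark \ref{rem:gauss}).

The scale $d^2$ is suggested by the rule of thumb of North et al.\ \cite{North}, which compares the sampling error $k^{-1/2}$ with the relative eigenvalue spacing, here $1/d$. That rule does not describe the eigenvectors at or below this scale. It is also known that concentrated unit vectors lead to spectral laws other than the Mar\v cenko--Pastur law \cite{HY}. The closest results, however, come from mathematical physics. The two-dimensional Anderson Hamiltonian was constructed by Allez and Chouk \cite{AC}; see also Labb\'e \cite{Labbe}. Chouk, Gairing and Perkowski \cite{CGP} obtained its eigenvalues as limits for lattice Laplacians with a small random potential. Localization at the edge of the spectrum was proved by Biskup and K\"onig \cite{BK} for a class of i.i.d.\ lattice potentials, and by Dumaz and Labb\'e \cite{DL} for white noise in dimension one. These results do not apply here, because our noise is a sum of rank-one matrices and not a potential. To the best of our knowledge, the Anderson Hamiltonian has not appeared before as a limit in PCA.

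For the critical case we use the paracontrolled ansatz of \cite{GIP,AC}, written as a completion of the square in the manner of \cite{LS}. This reduces the proof to one variance bound. For localization we apply the critical result on many small windows and use the IMS formula \cite{CFKS}. Localization at a single point also requires a Wegner-type estimate, which we prove by coupling, in the spirit of \cite{Chat}. Unit vectors have no amplitude that could be varied, so we insert an extra storm at a place chosen according to the eigenvector.

\subsection*{Structure of the paper}
Section \ref{sec:crit} introduces the storm model and treats the case in which $k$ is at least of order $d^2$. Section \ref{sec:loc} treats the case $k=o(d^2)$ and its consequences for the information criteria. Section \ref{sec:concl} concludes. All proofs are in the Appendix.

\subsection*{Notation}
We write $\T_L=(\Z/L\Z)^2$ and $\T=(\R/\Z)^2$. The Euclidean distance on $\Z^2$ or $\T_L$ is $|x-y|$, and $Q(x,r)=x+\{-r,\dots,r\}^2$. The symbol $\|\cdot\|$ denotes the $\ell^2$-norm or the operator norm, $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm, and $\|f\|_{(s)}=\sum_x(1+|x|)^s|f(x)|$. For a symmetric matrix $B$, the $j$-th largest eigenvalue is $\lambda_j(B)$, and $B_Q$ is the principal submatrix indexed by $Q$. Constants $C$ may change from line to line. We abbreviate ``with probability tending to one'' by w.h.p.

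\section{Asymptotic behavior of the empirical eigenvalues and eigenvectors}\label{sec:crit}

\subsection{The storm model}

A \emph{storm shape} is a random function $F:\Z^2\to[0,\infty)$ with $\|F\|=1$. Its mass, its overlap function and its diffusion matrix are
\[
 m=\sum_xF(x),\qquad a(x)=\E\sum_yF(y)F(y+x),\qquad A=\frac12\sum_xa(x)\,xx^\top .
\]
Let $F^{[r]}$ be the restriction of $F$ to $Q(0,r)$, rescaled to norm one. If the restriction vanishes, we set $F^{[r]}=\one_{\{0\}}$.

\begin{modelS}
Let $L=L_n\to\infty$ and $k=k_n\to\infty$, and put $d=L^2$.
\begin{enumerate}[(S1)]
\item The law of $F$ does not depend on $n$, and $\|F\|_{(s)}$ has finite moments of all orders for every $s\ge0$.
\item $a(1,0)>0$ and $a(0,1)>0$.
\item Let $F_n=F^{[r]}$ with $r=\lceil L/2\rceil-1$, regarded as a function on $\T_L$. The observations $\Theta_1,\dots,\Theta_k$ are independent copies of $\Theta=F_n(\cdot-U)$, where the center $U$ is uniform on $\T_L$ and independent of $F$.
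\end{enumerate}
\end{modelS}

\begin{remark}
\begin{enumerate}[(a)]
\item As in \cite{BF}, one may take $X=Z\Theta$ with an independent Fr\'echet variable $Z$. The directions of the $k_n$ largest among $n$ copies of $X$ then satisfy (S3). The law of $\Theta$ is also the angular measure of the mixed moving maxima field on $\T_L$ with shape $F_n$.
\item Assumption (S2) says that neighboring sites can be extreme together. It makes $A$ positive definite.
\item The Gaussian shapes of \cite{Smith} satisfy (S1) and (S2). So does the shape of a Brown--Resnick field \cite{KSH} whose semivariogram satisfies $\gamma(x)/\log|x|\to\infty$. Indeed, let $Y=e^{W-\gamma}$, where $W$ is the underlying Gaussian field with $W(0)=0$. Then $F$ is $Y/\|Y\|$, conditioned on $\{\max Y=1\}$ and tilted by $\|Y\|$. On this event $F\le Y\le1$, and (S1) follows from $\E[Y(x)^{1/2}]=e^{-\gamma(x)/4}$ and Minkowski's inequality.
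\end{enumerate}
\end{remark}

As in \cite{CT,DS}, we use the uncentered empirical matrix. We scale it as
\[
 S=\sum_{i=1}^k\Theta_i\Theta_i^\top,\qquad t=\frac kd,\qquad M=\frac St,
\]
so that $\E M=d\,\Sigma$. Let $\wl_1\ge\wl_2\ge\cdots$ be the eigenvalues of $M$, with orthonormal eigenvectors $\wu_1,\wu_2,\dots$

Put $I_L=\Z^2\cap(-L/2,L/2]^2$, and for $q\in I_L$ let
\[
 \varphi_q(x)=L^{-1}e^{2\pi iq\cdot x/L},\qquad
 \widehat F_n(q)=\sum_xF_n(x)e^{-2\pi iq\cdot x/L},\qquad m_n=\widehat F_n(0).
\]
The plane wave $\varphi_q$ is an eigenvector of $\E M$ with eigenvalue $\E|\widehat F_n(q)|^2$. The first principal component is therefore the constant vector $\varphi_0$. The rescaled distances from the top of the spectrum are
\begin{equation}\label{eq:omega}
 \omega_n(q)=d\,\E\big[m_n^2-|\widehat F_n(q)|^2\big]\longrightarrow\omega(q):=4\pi^2q^\top Aq .
\end{equation}
To compare different grids, we use the linear isometry $\iota:\mathbb C^{\T_L}\to L^2(\T)$ which maps $\varphi_q$ to $e_q(y)=e^{2\pi iq\cdot y}$. Thus $\iota u$ is the trigonometric polynomial with value $Lu(x)$ at $x/L$.

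\subsection{The critical case and the large-sample case}

\begin{definition}\label{def:H}
Let $\xi$ be real Gaussian white noise on $\T$ with Fourier coefficients $\xi_q$, and let $\sigma\ge0$. The \emph{Anderson Hamiltonian} $\cH_\sigma$ is the limit as $N\to\infty$, in probability and in the norm resolvent sense, of the operators
\begin{equation}\label{eq:HN}
 -\dv(A\nabla)-\sigma\sum_{0<|q|\le N}\xi_qe_q+\sigma^2\sum_{0<|q|\le N}\frac1{\omega(q)}
\end{equation}
on $L^2(\T)$. Its eigenvalues are denoted by $\mu_1\le\mu_2\le\cdots$.
\end{definition}

The operator $\cH_\sigma$ is self-adjoint, bounded below and has a compact resolvent. For the Laplacian its construction is due to \cite{AC}. Appendix \ref{app:crit} includes a construction for general $A$. The centering terms for the empirical eigenvalues are
\[
 \bar\lambda_n=\varphi_0^\top M\varphi_0,\qquad
 c_n=\frac{d^2}k\,\gamma_L,\qquad
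 \gamma_L=\sum_{q\in I_L\setminus\{0\}}\frac{\E[m_n^2|\widehat F_n(q)|^2]}{\omega_n(q)}
 \sim\frac{\E[m^4]}{4\pi\sqrt{\det A}}\log d .
\]

\begin{theorem}\label{th:crit}
Let Model S be given. Suppose $k/d^2\to\kappa\in(0,\infty]$ and put $\sigma^2=\E[m^4]/\kappa$.
\begin{enumerate}[(a)]
\item The samples and $\xi$ can be realized on one probability space such that, almost surely, for every $j\in\mathbb N$,
\[
 d(\wl_j-\bar\lambda_n)-c_n\longrightarrow-\mu_j
 \qquad\text{and}\qquad
 \dist\big(\iota\wu_j,\ \ker(\cH_\sigma-\mu_j)\big)\longrightarrow0 .
\]
\item If $\kappa=\infty$, the distance from $\wu_j$ to the span of $\{\varphi_q:\omega(q)=\mu_j\}$ tends to $0$ in probability. If $\kappa<\infty$, then almost surely no eigenfunction of $\cH_\sigma$ is constant.
\end{enumerate}
\end{theorem}

\begin{remark}
The limit depends on the law of the storms only through $A$ and $\E[m^4]$. The strength of the noise relative to the diffusion is $\sigma^2/\det A$. For a flat storm on $r\times r$ sites it equals $144/(\kappa(r^2-1)^2)$. Hence $k$ has to be compared with $(d/r^2)^2$, the square of the number of storms needed to cover the domain.
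\end{remark}

Standardizing the diagonal of the empirical matrix lowers the noise level. It removes the noise from the limit only if all storms have the same mass.

\begin{proposition}\label{pr:diag}
Let Model S be given, suppose $k/d^2\to\kappa\in(0,\infty]$, and let $D$ be the diagonal part of $M$. Then Theorem \ref{th:crit} holds for the eigenvalues and eigenvectors of $D^{-1/2}MD^{-1/2}$, with $\sigma^2=\Var(m^2)/\kappa$ and with other deterministic constants $c_n=O(\log d)$.
\end{proposition}

Under exact stationarity the principal components are known in advance. The next result shows that the scale $d^2$ binds every method once stationarity is in doubt.

\begin{proposition}\label{pr:lower}
Suppose $k=O(d^2)$. Let Model S$'$ be Model S with the law of the center changed to $\P(U=x)=d^{-1}(1+d^{-1}\cos(2\pi x_1/L))$. Then no estimator based on $\Theta_1,\dots,\Theta_k$ is consistent, up to sign, for the first eigenvector of $\Sigma$ in both models.
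\end{proposition}

\section{Localization of the principal components in the high-dimensional case}\label{sec:loc}

\subsection{Localization for $k=o(d^2)$}

For a unit vector $u$ and $\eta\in(0,1)$, let
\[
 N_\eta(u)=\min\Big\{|B|:B\subseteq\T_L,\ \sum_{x\notin B}u(x)^2\le\eta\Big\}
\]
be the number of sites that carry all but a fraction $\eta$ of its mass. For a plane wave this number is of order $d$.

\begin{theorem}\label{th:loc}
Let Model S with $k=o(d^2)$ be given, and fix $j\in\mathbb N$.
\begin{enumerate}[(a)]
\item For every $\eta\in(0,1)$, $N_\eta(\wu_j)/d\Pconv0$.
\item If $w_n$ are unit vectors independent of the sample, then $\langle\wu_j,w_n\rangle\Pconv0$.
\end{enumerate}
\end{theorem}

Part (b) applies to the true principal components and to those computed from a second, independent sample. By Theorems \ref{th:crit} and \ref{th:loc}, applied along subsequences,
\[
 |\langle\wu_1,\varphi_0\rangle|\Pconv1\qquad\text{if and only if}\qquad k/d^2\to\infty .
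\]
The next theorem shows that the first component looks like one single region.

\begin{theorem}\label{th:point}
Let Model S be given with $k=o(d^2)$ and $k/(d\log d)\to\infty$. Then the random probability measure $\sum_x\wu_1(x)^2\delta_{x/L}$ on $\T$ converges in distribution, in the weak topology, to the Dirac measure at a uniformly distributed point.
\end{theorem}

\begin{remark}\label{rem:gauss}
Replace the $\Theta_i$ by $\mathcal N(0,\Sigma)$ vectors, normalized to length one or not. The law of the sample is then invariant under sign changes of the coordinates in the real Fourier basis, whose entries are at most $\sqrt{2/d}$ in absolute value. Khintchine's inequality gives $\E\sum_x\wu_j(x)^4\le12/d$ for fixed $j$. By the Cauchy--Schwarz inequality, every set of $o(d)$ sites carries mass $o_\P(1)$, whatever the growth of $k$.
\end{remark}

\subsection{Information criteria for $k\asymp d$}

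We now consider the asymptotic regime of \cite{BF}.

\begin{theorem}\label{th:prop}
Let Model S with $d/k\to c\in(0,\infty)$ be given. For fixed $j\in\mathbb N$ and $\eta\in(0,1)$,
\[
 \frac{\log\log d}{\log d}\,\wl_j\Pconv c\qquad\text{and}\qquad\frac{\log N_\eta(\wu_j)}{\log d}\Pconv0 .
\]
\end{theorem}

Let $l_1\ge l_2\ge\cdots$ be the eigenvalues of the \emph{centered} empirical covariance matrix of the $\Theta_i$, and let $b=\min(d,k)-1$. Up to terms that do not depend on $p$, the high-dimensional criteria of \cite{BF} are
\begin{equation}\label{eq:IC}
 \sum_{j\le p}\log l_j+(b-p)\log\Big(\frac1{b-p}\sum_{j=p+1}^bl_j\Big)
 +\beta_n\frac{(p+1)(\min(d,k)-p/2)}{\max(d,k)},
\end{equation}
with $\beta_n=2$ for the AIC and $\beta_n=\log\max(d,k)$ for the BIC. They are minimized over $1\le p\le q_n$.

\begin{corollary}\label{co:IC}
Let Model S with $d/k\to c\in(0,\infty)$ be given, and let $q_n=o(d)$. Then w.h.p.\ the AIC selects $q_n$ and the BIC selects $1$.
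\end{corollary}

In the limit, neither choice depends on the law of the storms.

\section{Conclusion}\label{sec:concl}

For stationary storms on a large periodic planar grid, PCA for extremes has a phase transition at $k\asymp d^2$, and the Anderson Hamiltonian describes it. Below the transition the leading components are concentrated on small random sets. A regional pattern in an estimated component is therefore not by itself evidence of regional structure. This does not show that the patterns in any particular data set are spurious. It suggests comparing them with simulations from a stationary storm model, and across independent parts of the sample.

Our results assume periodic boundaries and independent draws from the angular measure. Threshold bias, serial dependence and rank-transformed margins are not covered; Proposition \ref{pr:diag} treats only a standardized diagonal. Localization at a single point is proved for the first component and for $k\gg d\log d$. Whether it holds for later components and for smaller $k$ remains open.

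\appendix

\section{Auxiliary results}\label{app:aux}

We use two inequalities of Tropp \cite[Theorems 1.1 and 1.4]{Tropp}. Let $S'$ be a sum of independent matrices $\theta\theta^\top$ with $\theta\in\R^N$ and $\|\theta\|\le1$, and suppose $\|\E S'\|\le\nu$. Then
\begin{equation}\label{eq:tropp}
 \P(\|S'\|\ge y)\le N(e\nu/y)^y\quad(y\ge\nu),\qquad
 \P(\|S'-\E S'\|\ge y)\le2Ne^{-y^2/(2\nu+y)}\quad(y>0).
\end{equation}
For $r<L/2$, let $M^{[r]}$ be the matrix built from the same storms as $M$, but with the shapes $F^{[r]}$. Further, put $R_x=\sum_yM_{xy}(1+|x-y|)^5$. The entries of $M$ are nonnegative, so
\begin{equation}\label{eq:decay}
 0\le M_{xy}\le\min(R_x,R_y)\,(1+|x-y|)^{-5}.
\end{equation}

\begin{lemma}\label{le:aux}
Let Model S be given.
\begin{enumerate}[(a)]
\item For every $s$, all moments of $\|F-F^{[r]}\|_{(s)}$ decay faster than any power of $r$.
\item For every $s$ and all $Q\subseteq\T_L$, $\E\|(M-M^{[r]})_Q\|\le C_s|Q|^2r^{-s}$.
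\item There is a constant $K_0$, depending only on the law of $F$, such that $\E R_x\le K_0-1$. If $t\to\infty$ and $|Q|$ is bounded by a power of $t$, then $\max_{x\in Q}R_x\le K_0$ w.h.p. If $\liminf t>0$, then $\max_{x\in\T_L}R_x\le d^\varepsilon$ w.h.p.\ for every $\varepsilon>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $F'$ be the part of $F$ outside $Q(0,r)$ and $\tau=\|F'\|_{(0)}$. We have $\|F'\|_{(s)}\le r^{-s'}\|F\|_{(s+s')}$ for all $s'$. If $\tau\le1/2$, the rescaling factor lies in $[1,1+2\tau]$, so $\|F-F^{[r]}\|_{(s)}\le\|F'\|_{(s)}+2\tau\|F\|_{(s)}$. The probability of $\{\tau>1/2\}$ decays faster than any power of $r$, and always $\|F^{[r]}\|_{(s)}\le Cr^{s+1}$.

(b) Averaging over the center and using the Cauchy--Schwarz inequality gives $\E|M_{xy}-M^{[r]}_{xy}|\le2\E\|F_n-F^{[r]}\|$. Now use (a).

(c) The variable $tR_x$ is a sum of $k$ independent terms, each a copy of a variable $Z$ with
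\[
 0\le Z\le\|F_n\|_{(5)}\,F_n(x-U)(1+|x-U|)^5 .
\]
Hence $\E Z^s\le d^{-1}\E\|F_n\|_{(5)}^{2s}\le C_s/d$ for $s\ge1$. This bounds $\E R_x$. If $t$ is bounded below, Rosenthal's inequality gives $\E|R_x-\E R_x|^s\le C_st^{-s/2}$ for all $s\ge2$. A union bound completes the proof.
\end{proof}

\section{Proofs of Section \ref{sec:crit}}\label{app:crit}

We first prove a convergence result which covers both the storm model and \eqref{eq:HN}. We identify $L^2(\T)$ with $\ell^2(\Z^2)$ through the basis $(e_q)$, and we set $\xi_0=0$.

Let $L=L_n\to\infty$. Consider nonnegative diagonal matrices $\omega_n$ and centered Hermitian random matrices $V=V_n$, both indexed by $I_L$. Put
\[
 v_n(p,q)=\E|V_{pq}|^2,\qquad c_n=\sum_{p\in I_L\setminus\{0\}}\frac{v_n(p,0)}{\omega_n(p)},\qquad H_n=\omega_n-V_n+c_n .
\]
We assume the following, for some constant $K$.
\begin{enumerate}[(V1)]
\item $\omega_n(q)\ge|q|^2/K$, and $\omega_n(q)\to\omega(q)$ for each $q$.
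\item $|\E V_{pq}\overline{V_{p'q'}}|\le K\one\{p-q\equiv p'-q'\bmod L\}$, and all joint cumulants of four entries are at most $KL^{-4}$ in absolute value.
\item The sum $\sum_{p\in I_L,\,|p|>|q|}|v_n(p,q)-v_n(p,0)|\,|p|^{-2}$ is at most $K$ for all $q\in I_L$, and tends to $0$ for each fixed $q$.
\item The entries $V_{pq}$ converge jointly in distribution to $\sigma\xi_{p-q}$, and $v_n(p,q)\to\sigma^2\one\{p\ne q\}$.
\end{enumerate}

Let $h_{pq}$ be $1$, $1/2$ or $0$ according as $|p|>|q|$, $|p|=|q|$ or $|p|<|q|$. Put $T_{pq}=h_{pq}V_{pq}$, so that $V=T+T^*$. Let $\jb q=(1+|q|^2)^{1/2}$ and $J=\diag(\jb q^{-3/4})$. For $z\in\mathbb N$, let $G=(\omega_n+z)^{-1}$ and
\[
 \Gamma_n=J^{-1}GJ^{-1},\qquad X_n=J^{-1}GTJ,\qquad Y_n=J(T^*GT-c_n)J .
\]
Completing the square gives $H_n+z=(1-GT)^*G^{-1}(1-GT)-(T^*GT-c_n)$, that is,
\[
 J(H_n+z)J=(1-X_n)^*\Gamma_n^{-1}(1-X_n)-Y_n .
\]
Suppose that
\begin{equation}\label{eq:small}
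 \|X_n\|<1/2\qquad\text{and}\qquad8\|\Gamma_n\|\,\|Y_n\|<1 .
\end{equation}
Then $P_n=(1-X_n)^{-1}\Gamma_n(1-X_n^*)^{-1}$ is positive definite with $\|P_n\|\le4\|\Gamma_n\|$. Hence $H_n+z$ is positive definite and
\begin{equation}\label{eq:res}
 (H_n+z)^{-1}=J(1-P_nY_n)^{-1}P_nJ=JP_n(1-Y_nP_n)^{-1}J .
\end{equation}
We extend $\Gamma_n$, $X_n$, $Y_n$ and the resolvents by zero to $\ell^2(\Z^2)$. Then \eqref{eq:res} remains true. On the open set \eqref{eq:small}, its right-hand side is a norm-continuous function of $(\Gamma_n,X_n,Y_n)$.

\begin{proposition}\label{pr:abstract}
Assume (V1)--(V4). Then $(\Gamma_n,X_n,Y_n)$ converges in distribution, in operator norm and jointly for all $z\in\mathbb N$, to compact operators $(\Gamma,X,Y)$ which depend only on $\omega$, $\sigma$, $\xi$ and $z$. If the entries in (V4) converge in probability, so do these operators. Almost surely, the limit satisfies \eqref{eq:small} for some $z$.
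\end{proposition}

\begin{proof}
\textbf{Step 1: a variance bound.} Let $g\ge0$ be a deterministic diagonal matrix and $W=T^*gT$. Then
\[
 W_{qq'}=\sum_pw_p\overline{V_{pq}}V_{pq'},\qquad w_p=g(p)h_{pq}h_{pq'} .
\]
By (V2), $\E W$ is diagonal and $\|\E W\|\le K\sum_pg(p)$. The covariance of the summands with indices $p$ and $p'$ consists of two products of covariances and one fourth cumulant. The first product vanishes unless $p'=p$. The second vanishes unless $p'\equiv q+q'-p$, and this relation is a bijection between $p$ and $p'$. By the Cauchy--Schwarz inequality,
\[
 \Var(W_{qq'})\le2K^2\sum_{|p|\ge|q|\vee|q'|}g(p)^2+KL^{-2}\sum_pg(p)^2 .
\]
We multiply by $\jb q^{-3/2}\jb{q'}^{-3/2}$ and sum. Since $\sum_{|q|\le r}\jb q^{-3/2}\le C(1+r)^{1/2}$, this yields
\begin{equation}\label{eq:var}
 \E\|J(W-\E W)J\|_{\rm HS}^2\le C\sum_p\jb p\,g(p)^2 .
\end{equation}

\textbf{Step 2: the operators $\Gamma_n$ and $X_n$.} By (V1), $G(p)\le C(|p|^2+z)^{-1}$. Hence $\Gamma_n$ converges in norm to $\Gamma=\diag(\jb q^{3/2}/(\omega(q)+z))$, and $\|\Gamma_n\|\le Cz^{-1/4}$.

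Let $\Pi_N$ be the projection onto the frequencies $|p|\ge N$. Then $\|\Pi_NX_n\|^2=\|JWJ\|$ for $g(p)=\jb p^{3/2}G(p)^2\one\{|p|\ge N\}$. Step 1 gives
\[
 \E\|\Pi_NX_n\|^2\le K\sum_pg(p)+C\Big(\sum_p\jb p\,g(p)^2\Big)^{1/2}.
\]
Here $g(p)\le C\jb p^{-5/2}$. So the bound tends to $0$, uniformly in $n$, as $N\to\infty$. It also tends to $0$ as $z\to\infty$ with $N=0$. Because $T$ is triangular, $(1-\Pi_N)X_n$ involves only the finitely many entries $V_{pq}$ with $|q|\le|p|<N$. It therefore converges by (V4).

\textbf{Step 3: the operator $Y_n$.} Write $Y_n=J(W-\E W)J+J\diag(r_n)J$ with $g=G$ and
\[
 r_n(q)=\sum_ph_{pq}^2G(p)v_n(p,q)-\sum_{p\ne0}\frac{v_n(p,0)}{\omega_n(p)} .
\]
By \eqref{eq:var}, the frequencies $|p|\ge N$ contribute at most $C/(1+N)$ in mean square norm to the first term. The frequencies $|p|<N$ contribute a finite matrix which converges by (V4).

In $r_n(q)$, the terms with $|p|\le|q|$ converge, and their sum is at most $C\log(2+|q|)$ in absolute value. The other terms add up to
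\[
 \sum_{|p|>|q|}G(p)\big(v_n(p,q)-v_n(p,0)\big)-\sum_{|p|>|q|}\frac{z\,v_n(p,0)}{\omega_n(p)(\omega_n(p)+z)} .
\]
The first sum is bounded and tends to $0$, by (V3). The second is at most $C(1+\log z)$ and converges by dominated convergence. Thus $r_n$ converges pointwise to a limit determined by $\omega$, $\sigma$ and $z$, and $J\diag(r_n)J$ converges in norm. Moreover $\E\|Y_n\|\le C(1+\log z)$.

\textbf{Step 4: conclusion.} By Fatou's lemma, the limits of the truncated operators in Steps 2 and 3 form Cauchy sequences in $L^1$ as $N\to\infty$. Let $X$ and $Y$ be their limits. The truncation errors are small uniformly in $n$, so the stated convergence follows. Finally, $\E\|X\|^2\to0$ and $\|\Gamma\|\,\E\|Y\|\to0$ as $z\to\infty$. Hence the probability that the limit satisfies \eqref{eq:small} tends to one.
\end{proof}

\subsection{Construction of $\cH_\sigma$}

Choose $z$ such that $(\Gamma,X,Y)$ satisfies \eqref{eq:small}. Let $\mathcal R$ be the right-hand side of \eqref{eq:res} evaluated at this triple. It is compact, self-adjoint and nonnegative. It is also injective, as a product of injective operators. Hence $\mathcal R^{-1}-z$ is self-adjoint, bounded below and has a compact resolvent. We show that it is the operator of Definition \ref{def:H}.

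The operator \eqref{eq:HN} is a bounded perturbation of $\diag(\omega)$. Its compressions to $I_L$ therefore converge to it in the norm resolvent sense as $L\to\infty$. Choose $L_N\ge8N$ so large that the difference of the resolvents at $i$ tends to $0$ in probability.

The compression has $V_{pq}=\sigma\xi_{p-q}\one\{|p-q|\le N\}$, and its constant $c_n$ is the one in \eqref{eq:HN}. Conditions (V1), (V2) and (V4) are clear, the last one with convergence in probability. For $|q|\ge N/2$, the sum in (V3) has $O(N^2)$ nonzero terms of size $O(N^{-2})$. For $|q|<N/2$, only frequencies with $\big||p|-N\big|\le|q|$ contribute, and the sum is $O(\jb q/N)$. So Proposition \ref{pr:abstract} and \eqref{eq:res} show that \eqref{eq:HN} converges to $\mathcal R^{-1}-z$. In particular this operator does not depend on $z$, and $\mathcal R=(\cH_\sigma+z)^{-1}$.

\subsection{Proof of Theorem \ref{th:crit}}

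(a) In the basis $(\varphi_q)$, the entry $M_{pq}$ is the mean of $k$ independent copies of
\[
 \widehat F_n(p)\overline{\widehat F_n(q)}\,e^{-2\pi i(p-q)\cdot U/L},
\]
and $M_{00}=\bar\lambda_n$. Put $V=d\big[(M-\bar\lambda_n)-\E(M-\bar\lambda_n)\big]$. For $p\ne q$,
\[
 v_n(p,q)=\frac{d^2}k\,\E\big[|\widehat F_n(p)|^2|\widehat F_n(q)|^2\big].
\]
So the two definitions of $c_n$ agree, and $H_n=d(\bar\lambda_n-M)+c_n$. We check (V1)--(V4), using Lemma \ref{le:aux}(a) and the identity
\begin{equation}\label{eq:cos}
 m_n^2-|\widehat F_n(q)|^2=\sum_{x,y}F_n(x)F_n(y)\big(1-\cos(2\pi q\cdot(x-y)/L)\big).
\end{equation}

(V1) Keeping only neighboring $x,y$ in \eqref{eq:cos} and using (S2) gives the lower bound for large $n$. Taylor's formula gives $\omega_n(q)=\omega(q)\big(1+O(|q|^2/L^2)+o(1)\big)$ uniformly in $q$, and hence \eqref{eq:omega}. The same expansion for the numerators of $\gamma_L$, together with $\sum_{0<|q|\le r}1/\omega(q)\sim\log r/(2\pi\sqrt{\det A})$, gives the stated asymptotics of $\gamma_L$.

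(V2) Each $V_{pq}$ is $d/k$ times a sum of $k$ i.i.d.\ centered variables with bounded moments. Each of these is a function of the shape times $e^{-2\pi i(p-q)\cdot U/L}$. Averaging over $U$ shows that the covariances vanish as required. The other covariances are $O(d^2/k)=O(1)$, and the fourth cumulants are $O(d^4/k^3)=O(L^{-4})$.

(V3) By \eqref{eq:cos}, $|v_n(p,q)-v_n(p,0)|\le C|q|^2/L^2$ for $|p|>|q|$. For $q\neq0$ the sum is therefore at most $C(|q|/L)^2\log(2L/|q|)$.

(V4) For fixed $p,q$, the summands of $V_{pq}$ differ by $o(1)$ in $L^2$ from $m^2e^{-2\pi i(p-q)\cdot U/L}\one\{p\ne q\}$. Lyapunov's central limit theorem gives (V4) with $\sigma^2=\E[m^4]/\kappa$.

By Proposition \ref{pr:abstract} and Skorokhod's representation theorem, we may assume that $(\Gamma_n,X_n,Y_n)$ converges almost surely for all $z$. Choose $z$ such that the limit satisfies \eqref{eq:small}. For large $n$, $H_n+z$ is then positive definite, and by \eqref{eq:res}, $(H_n+z)^{-1}\to\mathcal R$ in norm. So the ordered eigenvalues of these compact operators converge, which is the first claim. It follows that $\|(\mathcal R-(\mu_j+z)^{-1})\iota\wu_j\|\to0$. The eigenvalue $(\mu_j+z)^{-1}$ of $\mathcal R$ is isolated, which gives the second claim.

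(b) If $\kappa=\infty$, then $\cH_0=\diag(\omega)$ is deterministic, and the claim follows from (a). Let $\kappa<\infty$. By \eqref{eq:res}, every eigenfunction $\psi$ satisfies $(1-X)J^{-1}\psi=\Gamma w$ for some $w\in\ell^2(\Z^2)$. For $\psi=e_0$ this forces $w(p)=-\sigma\jb p^{-3/4}\xi_p$ for $p\ne0$. Almost surely, this sequence is not square summable. \qed

\subsection{Proofs of Propositions \ref{pr:diag} and \ref{pr:lower}}

\begin{proof}[Proof of Proposition \ref{pr:diag}]
In the Fourier basis, $D_{pq}$ is the mean of $k$ copies of $\widehat{F_n^2}(p-q)e^{-2\pi i(p-q)\cdot U/L}$, and $D_{qq}=1$. Put $V'=V-d\,\E[m_n^2](D-1)$. Condition (V2) holds as before. Condition (V3) holds because $|v_n'(p,q)-v_n'(p,0)|\le C|q|/L$ for $|p|>|q|$. In (V4), $m^2$ is replaced by $m^2-\E[m^2]$, so that $\sigma^2=\Var(m^2)/\kappa$.

Let $c_n'=O(\log d)$ and $H_n'$ be the corresponding constant and operator. Then
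\[
 D^{1/2}\big[d(\bar\lambda_n-D^{-1/2}MD^{-1/2})+c_n'+z\big]D^{1/2}
 =H_n'+z+\big(d(\bar\lambda_n-\E[m_n^2])+c_n'+z\big)(D-1).
\]
The scalar factor in the last term is $O_\P(\log d)$. Since $t\ge d/C$, Rosenthal's inequality gives $\|D-1\|\le d^{-1/4}$ w.h.p., as in Lemma \ref{le:aux}(c). So the last term is $o_\P(1)$ in norm and $\|D^{1/2}-1\|\Pconv0$. Hence the resolvent of the operator in brackets has the same limit as that of $H'_n+z$. We conclude as above.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:lower}]
All expectations refer to Model S. The likelihood ratio of Model S$'$ has second moment at most $(1+d^{-2})^k=O(1)$. Hence an estimator which approaches $\pm\varphi_0$ in probability in Model S does so in Model S$'$ as well.

In Model S$'$ we have $d\,\Sigma=\E M+B/d$ with $B=d\,\E[\cos(2\pi U_1/L)\Theta\Theta^\top]$. Here $\|B\|\le\|\E M\|=\E[m_n^2]$ and $\varphi_0^\top B\varphi_0=0$. For $w(x)=\sqrt2L^{-1}\cos(2\pi x_1/L)$ we have $w^\top B\varphi_0\to\E[m^2]/\sqrt2$. We test with $\varphi_0+\varepsilon w$ for a small fixed $\varepsilon>0$ and use \eqref{eq:omega}. This gives $\lambda_1(d\,\Sigma)\ge\E[m_n^2]+c_0/d$ for some $c_0>0$ and all large $n$. Every top unit eigenvector $u$ therefore satisfies
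\[
 c_0\le u^\top Bu\le2\|B\|\min_\pm\|u\pm\varphi_0\| ,
\]
so it stays away from $\pm\varphi_0$.
\end{proof}

\section{Proofs of Section \ref{sec:loc}}\label{app:loc}

We write $\Lambda(Q)=\lambda_1(M_Q)$. The following deterministic lemma is a form of the IMS formula.

\begin{lemma}\label{le:ims}
Let $u$ be a unit eigenvector of $M$ with eigenvalue $E$. Let $\delta,K>0$ and let $1\le\ell<L/4$ be an integer. Let $\mathcal G$ be the set of all $x$ such that $\Lambda(Q(x,2\ell))\le E-\delta$ and $R_y\le K$ for all $y\in Q(x,2\ell)$. Then, with an absolute constant $C$,
\[
 \sum_{x\in\mathcal G}u(x)^2\le\frac{CK}{\delta\ell^2}.
\]
In particular, $\wl_1\le\max_x\Lambda(Q(x,2\ell))+C\ell^{-2}\max_xR_x$.
\end{lemma}

\begin{proof}
Let $\chi$ be a tent function supported in $Q(0,\ell)$ with $\|\chi\|=1$, and let $\chi_z=\chi(\cdot-z)$. Then $\sum_z\chi_z^2=1$ and $\sum_z(\chi_z(x)-\chi_z(y))^2\le C|x-y|^2/\ell^2$. Pairing $Mu=Eu$ with $\chi_z^2u$ gives
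\[
 E\|\chi_zu\|^2-\langle\chi_zu,M\chi_zu\rangle=\frac12\sum_{x,y}M_{xy}u(x)u(y)(\chi_z(x)-\chi_z(y))^2 .
\]
We sum over those $z$ for which $Q(z,\ell)$ meets $\mathcal G$. Each such square lies in $Q(x,2\ell)$ for some $x\in\mathcal G$. So the left-hand sides add up to at least $\delta\sum_{x\in\mathcal G}u(x)^2$. On the right, only pairs with $\min(R_x,R_y)\le K$ contribute. By \eqref{eq:decay}, the total is at most
\[
 CK\ell^{-2}\sum_{x,y}(1+|x-y|)^{-3}|u(x)u(y)|\le CK\ell^{-2}.
\]
For the last statement take $E=\wl_1$, $K=\max_xR_x$ and $\delta=\wl_1-\max_x\Lambda(Q(x,2\ell))$. If $\delta>0$, then $\mathcal G=\T_L$.
\end{proof}

\subsection{Proofs of Theorem \ref{th:prop} and Corollary \ref{co:IC}}

\begin{proof}[Proof of Theorem \ref{th:prop}]
Put $N_*=\log d/\log\log d$. Since $\|\E S\|$ is bounded, \eqref{eq:tropp} gives, for fixed $s>0$,
\begin{equation}\label{eq:chern}
 \P\big(\lambda_1(S_Q)\ge sN_*\big)\le|Q|\,d^{-s+o(1)} .
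\end{equation}
Hence $\lambda_1(S)\le(1+o_\P(1))N_*$.

For the lower bound, fix a small $\varepsilon>0$. By separability, there is a finitely supported unit vector $g$ such that $\P(\langle F_n,g\rangle^2\ge1-\varepsilon)$ is bounded away from $0$ for large $n$. Let $N=\lfloor(1-\varepsilon)N_*\rfloor$. A given site is the center of at least $N$ storms with such a shape with probability $d^{-1+\varepsilon+o(1)}$. These events are negatively correlated, so the number of such sites tends to infinity in probability. Choose $j$ of them for which the translates $g_1,\dots,g_j$ of $g$ have disjoint supports. The sum of $N$ of the matrices $\Theta\Theta^\top$ at the $i$-th site is within $N\sqrt\varepsilon$ of $Ng_ig_i^\top$ in norm. Thus $\lambda_j(S)\ge N(1-j\sqrt\varepsilon)$ w.h.p. This proves $\lambda_j(S)/N_*\Pconv1$, which is the first claim.

Let $\ell=\lfloor d^\varepsilon\rfloor$ and $B=\{x:t\Lambda(Q(x,2\ell))>(1-2\varepsilon)N_*\}$. By \eqref{eq:chern}, $\E|B|\le d^{4\varepsilon+o(1)}$. Apply Lemma \ref{le:ims} with $K=d^\varepsilon$ and $\delta=\varepsilon N_*/t$. By the first claim and Lemma \ref{le:aux}(c), w.h.p.\ the mass of $\wu_j$ outside $B$ is $O(d^{-\varepsilon})$. As $\varepsilon$ is arbitrary, the second claim follows.
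\end{proof}

\begin{proof}[Proof of Corollary \ref{co:IC}]
We have $\E\tr S^2\le k+k^2\|\Sigma\|=O(d)$. Fix $y>0$. There are $x_0\in\Z^2$ and $c_0>0$ such that $\P(F_n(x_0)^2\ge c_0)\ge c_0$ for large $n$. Counting such storms as in the last proof shows that w.h.p.\ $S_{xx}\ge y+1$ at $c_1d$ or more sites, for some $c_1=c_1(y)>0$. By convexity,
\[
 \sum_j(\lambda_j(S)-y)_+\ge\sum_x(S_{xx}-y)_+\ge c_1d .
\]
By the Cauchy--Schwarz inequality, at least $c_1^2d^2/\tr S^2$ eigenvalues exceed $y$. Hence $\lambda_{q_n+1}(S)\Pconv\infty$. The same inequality gives $\sum_{j\le q_n}\lambda_j(S)=o_\P(d)$.

By interlacing, $\lambda_{j+1}(S)\le kl_j\le\lambda_j(S)$. Since $\tr S=k$ and $S$ has rank at most $b+1$, we get $\sum_{j=p}^bl_j\Pconv1$ uniformly in $p\le q_n$. Put $y_p=(b-p+1)l_p/\sum_{j=p}^bl_j$. Then $\min_{p\le q_n}y_p\Pconv\infty$, and $\max_{p\le q_n}y_p=o_\P(\log d)$ by Theorem \ref{th:prop}. From $p-1$ to $p$, the criterion \eqref{eq:IC} changes by
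\[
 \log y_p+(b-p)\log\Big(1-\frac{y_p-1}{b-p}\Big)+\beta_n\frac{\min(d,k)-p}{\max(d,k)}
 =-y_p(1+o_\P(1))+\beta_n\big(\min(c,1/c)+o(1)\big),
\]
uniformly in $2\le p\le q_n$. W.h.p.\ all these increments are negative for the AIC and positive for the BIC.
\end{proof}

\subsection{Proof of Theorem \ref{th:loc}}

The key point is that the problem is critical on squares with side of order $\sqrt t$.

\begin{lemma}\label{le:meso}
Let Model S be given with $t\to\infty$ and $t=o(d)$, and let $\ell=2\lfloor\sqrt t/2\rfloor$. There are constants $E_n$ such that
\begin{enumerate}[(a)]
\item $\ell^2\big(\Lambda(Q(0,2\ell))-E_n\big)_+=O_\P(1)$;
\item $\ell^2(\wl_j-E_n)\Pconv\infty$ for every fixed $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: reduction to a small torus.} Let $L'=16\ell$ and $Q=Q(0,2\ell)$. Let $N$ be the number of storms centered in the window $(-8\ell,8\ell]^2$. It is binomial with mean $\nu=tL'^2$, and $\nu/L'^4\to1/256$. Identify the window with $\T_{L'}$. Given $N$, these storms, with their shapes truncated as in (S3), form a sample of size $N$ from Model S on $\T_{L'}$. We mark its quantities with a prime.

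After truncation at radius $\ell$, only storms centered in $Q(0,3\ell)$ reach $Q$, on either torus. So $M^{[\ell]}_Q=(N/\nu)(M')^{[\ell]}_Q$. By Lemma \ref{le:aux}(b),
\begin{equation}\label{eq:window}
 \Lambda(Q)=(N/\nu)\Lambda'(Q)+o_\P(\ell^{-2}).
\end{equation}

\textbf{Step 2: the small torus.} Put $E_n=\E[(m_n')^2]+L'^2\gamma_{L'}/\nu$. This sequence is bounded, and $E_n\ge1$ because the mass of a nonnegative unit vector is at least $1$. Condition on $N=N_n$, for any deterministic sequence $N_n=\nu+O(\sqrt\nu)$. Then
\[
 L'^2(\wl_1'-E_n)=\big[L'^2(\wl_1'-\bar\lambda_n')-c_n'\big]+L'^2\big(\bar\lambda_n'-\E[(m_n')^2]\big)+O(\ell^{-2}\log\ell).
\]
By Theorem \ref{th:crit} with $\kappa=1/256$, the first term has a limit law which does not depend on the sequence $N_n$. The second term is centered, and its variance tends to $256\Var(m^2)$. Hence $\ell^2(\wl_1'-E_n)$ is tight, with asymptotic bounds that do not depend on the sequence. Since $\Lambda'(Q)\le\wl_1'$ and $N/\nu=1+O_\P(\ell^{-2})$, part (a) follows from \eqref{eq:window}.

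Next, apply the last statement of Lemma \ref{le:ims} on $\T_{L'}$ with $\ell/2$ in place of $\ell$, and use Lemma \ref{le:aux}(c). This gives a constant $b_0$, independent of the sequence $N_n$, such that $\max_x\Lambda'(Q(x,\ell))\ge E_n-b_0\ell^{-2}$ with probability at least $1/2$ for large $n$. Every square $Q(x,\ell)$ lies in one of the $256$ translates of $Q$ by vectors in $\ell\Z^2$. By shift invariance, for large $n$,
\begin{equation}\label{eq:posprob}
 \P\big(\Lambda'(Q)\ge E_n-b_0\ell^{-2}\bigm|N=N_n\big)\ge1/512 .
\end{equation}

\textbf{Step 3: many windows.} Fix $y>0$. Call the window \emph{successful} if $y\le\ell^2(N/\nu-1)\le y+1$ and the event in \eqref{eq:posprob} occurs. By \eqref{eq:window}, a successful window satisfies $\Lambda(Q)\ge E_n+(y-b_0-o_\P(1))\ell^{-2}$.

Since $\ell=o(L)$, we can take any fixed number $r$ of disjoint translates of the window. Their standardized counts $(N-\nu)/\sqrt\nu$ converge jointly to independent standard normal variables, and $\sqrt\nu\sim16\ell^2$. Given the counts, the samples in the windows are independent. By \eqref{eq:posprob}, the number of successful windows is, in the limit, stochastically at least binomial with $r$ trials and a positive success probability that depends only on $y$. So at least $j$ windows are successful with a limiting probability that tends to one as $r\to\infty$.

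On the union of the $r$ translates of $Q$, the matrix $M^{[\ell]}$ is block diagonal. By Lemma \ref{le:aux}(b), it differs there from $M$ by $o_\P(\ell^{-2})$ in norm. The min-max principle now gives $\wl_j\ge E_n+(y-b_0-1)\ell^{-2}$ w.h.p. As $y$ is arbitrary, (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:loc}]
We show that for every $\varepsilon>0$ and all large $n$ there is a set $B$, depending on the sample, with
\begin{equation}\label{eq:B}
 \max_x\P(x\in B)\le\varepsilon\qquad\text{and}\qquad\P\big(\|\wu_j\one_{B^c}\|>\varepsilon\big)\le\varepsilon .
\end{equation}
Then $\E|B|\le\varepsilon d$, which gives (a). Also $\E\|w_n\one_B\|^2\le\varepsilon$ and $|\langle\wu_j,w_n\rangle|\le\|w_n\one_B\|+\|\wu_j\one_{B^c}\|$, which gives (b). It suffices to prove \eqref{eq:B} along subsequences on which $t$ converges in $[0,\infty]$.

Suppose first that the limit is finite. We claim that $\wl_j\Pconv\infty$. If the limit is positive, this follows from Theorem \ref{th:prop}. If it is zero, note that $\E\langle\Theta_1,\Theta_2\rangle^2\le\|\Sigma\|\to0$. So $\Theta_1,\dots,\Theta_j$ are asymptotically orthonormal, and $t\wl_j\ge1-o_\P(1)$. Now take $B=\{x:R_x>K_0/\varepsilon\}$. By \eqref{eq:decay},
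\[
 \wl_j\|\wu_j\one_{B^c}\|=\|(M\wu_j)\one_{B^c}\|\le CK_0/\varepsilon .
\]
Together with Markov's inequality, this gives \eqref{eq:B}.

Suppose now that $t\to\infty$, and let $\ell$ and $E_n$ be as in Lemma \ref{le:meso}. Let $B$ be the set of all $x$ such that $\Lambda(Q(x,2\ell))>E_n+y\ell^{-2}$, or $R_{x'}>K_0$ for some $x'\in Q(x,2\ell)$. For a large fixed $y$, Lemma \ref{le:meso}(a), Lemma \ref{le:aux}(c) and shift invariance give $\P(x\in B)\le\varepsilon$. Put $\delta=\wl_j-E_n-y\ell^{-2}$. By Lemma \ref{le:meso}(b), $\delta\ell^2\Pconv\infty$. Lemma \ref{le:ims} then yields $\|\wu_j\one_{B^c}\|\Pconv0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:point}}

We have to exclude that two distant squares have nearly the same top eigenvalue. For $r=r_n<L/2$, let $\rho$ be the law of $F^{[r]}(\cdot-U)$. Let $\pi$ be a Poisson process with intensity $k\rho$. For a nonempty set $Q=Q_n\subseteq\T_L$ put
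\[
 S(\pi)=\sum_{\theta\in\pi}(\theta\theta^\top)_Q,\qquad\lambda(\pi)=\lambda_1(S(\pi)).
\]

\begin{lemma}\label{le:wegner}
If $t/\log d\to\infty$ and $0<\delta=o(\sqrt{t/d})$, then $\sup_{E\in\R}\P(E-\delta<\lambda(\pi)\le E)\to0$.
\end{lemma}

\begin{proof}
Let $v(\pi)$ be a measurably chosen top unit eigenvector of $S(\pi)$, and let $g(\pi,\theta)=\langle\theta,v(\pi)\rangle^2$. We write $\pi\pm\theta$ for adding or removing a point. The variational principle gives
\begin{equation}\label{eq:convex}
 g(\pi,\theta)\le\lambda(\pi+\theta)-\lambda(\pi)\le g(\pi+\theta,\theta),\qquad\sum_{\theta\in\pi}g(\pi,\theta)=\lambda(\pi).
\end{equation}
Let $\tau=\|\E S(\pi)\|$. The diagonal entries of $\E S(\pi)$ equal $t$, so $t\le\tau\le Ct$. Apply \eqref{eq:tropp} given the number of points, which is $k(1+o_\P(1))$. This yields $\eta=\eta_n\to0$ such that $\Omega=\{\|S(\pi)-\E S(\pi)\|\le\eta\tau\}$ holds w.h.p. On $\Omega$,
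\[
 \lambda(\pi)\le(1+\eta)\tau\qquad\text{and}\qquad
 Z(\pi):=k\int g(\pi,\theta)\,\rho(d\theta)\ge\lambda(\pi)-\eta\tau\ge(1-2\eta)\tau .
\]
Split $\Omega\cap\{E-\delta<\lambda(\pi)\le E\}$ into the event $\mathcal A_1$ on which $k\int g\one\{g\ge\delta\}\,d\rho\ge Z/2$, and the remainder $\mathcal A_2$. All estimates below are uniform in $E$.

\textbf{Step 1: one storm placed on the eigenvector.} On $\Omega$, let $\pi'=\pi+\theta$, where $\theta$ has density $kg(\pi,\cdot)/Z(\pi)$ with respect to $\rho$. By the Mecke formula \cite[Theorem 4.1]{LP},
\[
 \P(\Omega,\ \lambda(\pi')>E)=\E\Big[\one\{\lambda(\pi)>E\}\sum_{\theta\in\pi}\one_\Omega(\pi-\theta)\frac{g(\pi-\theta,\theta)}{Z(\pi-\theta)}\Big].
\]
By \eqref{eq:convex}, the numerators add up to at most $\lambda(\pi)$. If some $\pi-\theta$ lies in $\Omega$, then $\lambda(\pi)\le(1+\eta)\tau+1$. So the inner sum is at most $1+o(1)$, and the right-hand side is at most $\P(\lambda(\pi)>E)+o(1)$.

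On the other hand, $\lambda(\pi')\ge\lambda(\pi)$ always. On $\mathcal A_1$, we have $\lambda(\pi')\ge\lambda(\pi)+\delta>E$ with conditional probability at least $1/2$. So the left-hand side is at least $\P(\lambda(\pi)>E)-o(1)+\P(\mathcal A_1)/2$. Hence $\P(\mathcal A_1)\to0$.

\textbf{Step 2: many storms placed uniformly.} Choose $s=s_n\to0$ with $\delta=o(s\sqrt{t/d})$. Let $\pi''$ be the sum of $\pi$ and an independent Poisson process with intensity $s\sqrt k\,\rho$. The total variation distance between the laws of $\pi$ and $\pi''$ equals that between their numbers of points, which is $O(s)$.

By the variational principle, $\lambda(\pi'')-\lambda(\pi)$ is at least the sum of $g(\pi,\theta)\one\{g(\pi,\theta)<\delta\}$ over the new points. On $\mathcal A_2$, the conditional mean of this sum is at least
\[
 \frac{sZ(\pi)}{2\sqrt k}\ge\frac s4\sqrt{t/d}\gg\delta ,
\]
and its conditional variance is at most $\delta$ times the mean. By Chebyshev's inequality, it exceeds $\delta$ with conditional probability $1-o(1)$. Therefore
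\[
 (1-o(1))\P(\mathcal A_2)\le\P(\lambda(\pi'')>E)-\P(\lambda(\pi)>E)=O(s).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:point}]
Fix $\varepsilon\in(0,1/20)$. Put $\ell=\lfloor\varepsilon L\rfloor$, $\delta=(t/d)^{3/4}$ and
\[
 B=\{x:\Lambda(Q(x,2\ell))>\wl_1-\delta/t\}.
\]
By Lemma \ref{le:ims}, the mass of $\wu_1$ outside $B$ is at most $C\varepsilon^{-2}(t/d)^{1/4}\max_xR_x$. By Lemma \ref{le:aux}(c), w.h.p.\ $\max_xR_x\le K_0$ when $t\ge\sqrt d$, and $\max_xR_x\le d^{1/16}$ otherwise. In both cases the mass outside $B$ tends to $0$ in probability.

We now show that w.h.p.\ $B$ has diameter at most $10\ell$. Here distances are taken in the maximum norm. Fix an $\ell$-net of $\T_L$ with $O(\varepsilon^{-2})$ points. If the diameter of $B$ exceeds $10\ell$, there are net points $z,z'$ at distance greater than $8\ell$ such that both $\Lambda(Q(z,3\ell))$ and $\Lambda(Q(z',3\ell))$ lie in $(\wl_1-\delta/t,\wl_1]$. By Lemma \ref{le:aux}(b), $t\|M-M^{[\ell]}\|=o_\P(\delta)$. So it suffices to show, for each such pair, that the event
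\begin{equation}\label{eq:reson}
 \big|\lambda_1\big(tM^{[\ell]}_{Q(z,3\ell)}\big)-\lambda_1\big(tM^{[\ell]}_{Q(z',3\ell)}\big)\big|\le2\delta
\end{equation}
has vanishing probability.

The two eigenvalues depend only on the storms centered in the disjoint squares $Q(z,4\ell)$ and $Q(z',4\ell)$. For a Poisson sample they are independent. Since $\delta=o(\sqrt{t/d})$, Lemma \ref{le:wegner} shows that \eqref{eq:reson} then has vanishing probability. Our sample is a Poisson sample conditioned to have $k$ points. The two squares cover a fraction $\vartheta\le1/2$ of the sites. So the law of the storms centered in them has a density with respect to the Poisson law which is at most
\[
 \frac{\max_i\P(\mathrm{Poisson}((1-\vartheta)k)=i)}{\P(\mathrm{Poisson}(k)=k)}\le C .
\]
Hence \eqref{eq:reson} has vanishing probability in Model S too.

Finally, draw a point $\zeta$ uniformly from $B$, or from $\T_L$ if $B$ is empty. By shift invariance, $\zeta$ is uniform on $\T_L$. W.h.p.\ all but $o(1)$ of the mass of $\wu_1$ lies within distance $10\varepsilon L$ of $\zeta$. As $\varepsilon$ is arbitrary, the theorem follows.
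\end{proof}

\end{document}
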